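\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\begin{document}

\title{Private Release of Many Linear Queries at a Given Gaussian Width: Minimax Rates and the Limits of Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
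\maketitle

\begin{abstract}
This article determines how accurately bounded linear queries of Gaussian width $w\ge1$ can be released from $n$ records under $(\eps,\delta)$-differential privacy, for $\eps\le1$ and $\eps n$ larger than a constant. Micali, Lezane and Betken obtained the error $\sqrt{w/(\eps n)}$, up to logarithms, by randomized smoothing, and conjectured that it is nearly optimal. We give two answers.

First, for $0\le\delta\le n^{-2}$ and $m\ge(\eps n)^3$, we find the worst-case empirical and population error over classes of at most $m$ queries and width at most $w$, up to universal constants. The empirical error grows only logarithmically in $w$ once $w^2>\eps n\log m$. A new algorithm attains this by replacing the size of the universe in the multiplicative weights bounds with $w^2/(\eps n\log m)$.

Second, we consider algorithms that see the data only through the smoothed gradient oracle of Micali et al., with fresh noise and their privacy accounting. On polynomially large universes, and for $w$ up to order $\eps n/\sqrt{\log(1/\delta)}$, the optimal worst-case empirical error of such algorithms is $\min\{\sqrt{w/(\eps n)},\,w/(\eps n)^{2/3}\}$, up to logarithmic factors.
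\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} limits what a published analysis can reveal about any one individual. A convenient way to publish under this constraint is to release a synthetic distribution that answers a prescribed class $\Q$ of linear queries almost as the data would. How well this can be done depends on the size of $\Q$, and size can be measured in several ways.

Micali, Lezane and Betken \cite{MLB} measure it by the Gaussian width $w(\Q)$ of the queries, viewed as vectors indexed by a universe of $k$ elements. For their algorithm DPAM, a mirror descent on a randomly smoothed objective, they state the population error
\begin{equation}\label{eq:dpam}
\mathcal O\left(\frac{w^{1/2}(\Q)\log^{1/4}(k)\log^{1/4}(1/\delta)}{(\eps n)^{1/2}}\right)
\qquad\text{for}\qquad \eps n\ge \frac{w^3(\Q)\log(1/\delta)}{\log^{3/2}k}.
\end{equation}
They conjecture that this is optimal up to a factor $\log(1/\delta)$ when the width is suitably controlled. This article studies how far \eqref{eq:dpam} can be improved, first by arbitrary private algorithms and then by algorithms that access the data as DPAM does.

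\subsection*{Related Works}

For $m$ queries, private multiplicative weights \cite{HR,HLM} has error of order $(\log k\log(1/\delta))^{1/4}\sqrt{\log m/(\eps n)}$. For $\delta=0$, the rate $\sqrt{\log k\log m/(\eps n)}$ was recently attained by Fitzsimons \cite{Fit} and, efficiently, by Zou \cite{Zou}. For $\delta>0$ and queries supported on at most $s$ points, Blum and Roth \cite{BR} replace $\log k$ by $\log s$, even if the queries are adaptive. Finally, adding Gaussian noise to the histogram gives the classical bound $w(\Q)\sqrt{\log(1/\delta)}/(\eps n)$.

Lower bounds in terms of $k$ and $m$ are due to Hardt \cite{Har} for $\delta=0$, and to Bun, Ullman and Vadhan \cite{BUV} and Lyu and Talwar \cite{LT} for $\delta>0$. They do not constrain the width of the hard class. The Gaussian width in \cite{KN,BBNS} is a different quantity. It measures the set of possible answer vectors in $\RR^m$, and it is used to study the mean squared error. Lower bounds for private algorithms with restricted oracle access appear in \cite{MN} for gradient oracles and in \cite{AFN} for noisy sums.

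\subsection*{Our contributions}

Throughout, $\eps\le1$ and $w\ge1$. Theorems \ref{thm:upper} and \ref{thm:lower} give the minimax error as a function of $(n,k,m,w,\eps,\delta)$, up to universal constants. The lower bound assumes that $\delta\le n^{-2}$, that $m\ge(\eps n)^3$ and that $\eps n$ exceeds a constant. Up to logarithmic factors, the empirical rate is the smaller of the histogram and multiplicative weights bounds. The point of the two theorems is that no such factor remains. This requires a new algorithm, whose guarantee implies the offline bounds of \cite{HR,BR,Fit,Zou} and can be smaller by an unbounded factor.

Theorems \ref{thm:oupper} and \ref{thm:olower} concern the empirical error of algorithms that share the oracle and the noise budget of DPAM, on a polynomially large universe. Here we find a phase transition at $w^3\approx\eps n$. For larger widths, the expression in \eqref{eq:dpam} is optimal up to logarithmic factors, and in part of this range up to constants. For smaller widths, which is where \eqref{eq:dpam} is stated, a cutting-plane method improves it to $w/(\eps n)^{2/3}$ up to logarithmic factors. We show that the exponent $2/3$ cannot be improved.

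\section{Preliminaries}

The universe is $[k]=\{1,\dots,k\}$ with $k\ge2$, and $\Delta_k$ is the set of distributions on it. A dataset $S\in[k]^n$ has empirical distribution $\cP_n$. A \emph{query class} is a finite set $\Q\subset[-1,1]^k$ with $\Q=-\Q$. We put
\[
\|v\|_\Q:=\max_{q\in\Q}\langle q,v\rangle,\qquad w(\Q):=\EE\|\xi\|_\Q\quad\text{for }\xi\sim\mathcal N(0,I_k).
\]
The family of query classes with $|\Q|\le m$ and $w(\Q)\le w$ is denoted by $\mathfrak Q(k,m,w)$. Logarithms are natural. The letters $c,C$ denote positive universal constants, as do the factors hidden in $\lesssim$, $\gtrsim$ and $\asymp$.

\subsection*{Differential Privacy}

\begin{defin}[\cite{DMNS,DR}]
An algorithm $\cA$ is $(\eps,\delta)$-DP if $\PP(\cA(S)\in O)\le e^\eps\PP(\cA(S')\in O)+\delta$ for all events $O$ and all $S,S'\in[k]^n$ that differ in one record.
\end{defin}

The optimal \emph{empirical} and \emph{population} errors of a class are
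\[
\cE(\Q):=\inf_\cA\max_{S}\EE\|\cP_n-\cA(S)\|_\Q,\qquad
\cR(\Q):=\inf_\cA\sup_{\cP\in\Delta_k}\EE_{S\sim\cP^n,\,\cA}\|\cP-\cA(S)\|_\Q,
\]
where $\cA$ ranges over the $(\eps,\delta)$-DP algorithms with values in $\Delta_k$. We always assume that $0<\eps\le1$ and $0\le\delta\le1/3$, and we abbreviate
\[
N:=\eps n,\qquad M:=\log m,\qquad \Lambda:=\log(1/\delta)\in(1,\infty],\qquad \kappa(x):=\sqrt{x\min\{x,\Lambda\}}.
\]

\section{Arbitrary private algorithms: The minimax rate}\label{sec:minimax}

The privacy error and the sampling error will turn out to be
\begin{equation}\label{eq:rho}
\rho:=\min\left\{1,\ \frac{w+M}{N},\ \frac{w\sqrt K}{N},\ \sqrt{\frac{M\kappa(L)}{N}}\right\},
\qquad
\rho_0:=\min\left\{1,\sqrt{\frac{\min\{w,M\}}{n}}\right\},
\end{equation}
respectively, where
\[
K:=\min\left\{\Lambda,\,M,\,N,\,\log\frac{ek}{w}\right\},\qquad L:=\log\left(e+\frac{w^2}{MN}\right).
\]
Section \ref{sec:up} attains these rates, Section \ref{sec:low} shows that they cannot be improved, and Section \ref{sec:conj} compares them with \eqref{eq:dpam}. All proofs are in the appendix.

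\subsection{Bounding the error from above}\label{sec:up}

The second and third terms of $\rho$ come from noisy histograms. For the fourth, we first treat queries of bounded Euclidean norm.

Algorithm \ref{alg:main} subtracts a thresholded noisy histogram from the data. The threshold is so low that many empty cells may pass it. After centering, however, these cells contribute little to any query of small norm. What remains to be learned is a nonnegative vector with small entries, and mirror descent learns it quickly with the shifted entropy
\[
H_\theta(p):=\sum_z(p_z+\theta)\log(p_z+\theta)\quad\text{on}\quad \mathcal K:=\Big\{p\in\RR_+^k:\sum_zp_z\le1\Big\}.
\]
We write $D_\theta$ for its Bregman divergence.

A warm start from a histogram is suggested as a heuristic in \cite{HLM}, and $H_\theta$ is a relative of the regularizer in \cite{GHS}. As in \cite{Fit,Zou}, the iteration selects queries without measuring them. The idea of obtaining pure privacy from sparse input noise and a curvature bound is Zou's \cite{Zou}. We use a lattice version of it, with a sparsity that does not depend on $k$.

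\begin{algorithm}[ht]
\caption{Thresholding followed by shifted-entropy mirror descent}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input}: $S$, $\Q$, $(\eps,\delta)$, and parameters $M,L\ge1$
\State $\Gamma=\min\{L,\Lambda\}$, \ $T=\lceil (N/M)\sqrt{L/\Gamma}\rceil$, \ $\lambda=N/(16\sqrt{\Gamma T})$, \ $\eta=2\sqrt{L/T}$, \ $\theta=e^{-L}/N$
\State $y_z=\big(\cP_n(z)+4\zeta_z/N-8L/N\big)_+-2e^{-2L}/N$, with $\zeta_z$ i.i.d.\ standard Laplace
\State If $\Lambda<L$, put $\chi=0$. Otherwise draw $\chi_z$ i.i.d.\ with $\PP(\chi_z=16Lj/N)\propto e^{-2L|j|}$, $j\in\mathbb Z$
\State $p_1=0$
\For{$t=1,\dots,T$}
\State Draw $q_t\in\Q$ with $\PP(q_t=q)\propto\exp(\lambda\langle q,\cP_n-y+\chi-p_t\rangle)$
\State $p_{t+1}=\argmax_{p\in\mathcal K}\{\eta\langle q_t,p\rangle-D_\theta(p,p_t)\}$
\EndFor
\State \textbf{Output}: a point of $\Delta_k$ nearest to $y+\frac1T\sum_{t\le T}p_t$ in $\|\cdot\|_\Q$
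\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:radius}
Let $M,L\ge1$ be any numbers with $M\le N$. Suppose that $|\Q|\le e^M$ and that $\|q\|_2^2\le Ne^L$ for all $q\in\Q$. Then Algorithm \ref{alg:main} is $(\eps,\delta)$-DP, and its expected empirical error is at most $C\sqrt{M\kappa(L)/N}$.
\end{prop}

A general class is split into classes of small norm by chaining. In \cite{BBNS}, chaining is applied to the universe; here it is applied to the queries.

\begin{teo}\label{thm:upper}
Let $N\ge1$, $m\ge3$ and $1\le w\le k$. Every $\Q\in\mathfrak Q(k,m,w)$ satisfies
\[
\cE(\Q)\le C\rho\qquad\text{and}\qquad \cR(\Q)\le C(\rho+\rho_0).
\]
\end{teo}

If every query is supported on at most $s$ points, we may take $w^2\le2sM$, and then $L\le\log(e+2s/N)$. With $s=k$, this recovers the bounds of \cite{HR,Fit,Zou} for a fixed class of queries. For general $s$, it sharpens the offline bound that follows from \cite{BR} and extends it to $\delta=0$. For example, let $s=N\log N$ and $\delta\le n^{-2}$. The earlier bounds are then at least of order $\sqrt{M\log N/N}$, whereas Theorem \ref{thm:upper} gives $\sqrt{M\log\log N/N}$.

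\subsection{Bounding the error from below}\label{sec:low}

We use two classes. For $w\le M$, the hard class consists of indicators of small sets, and the proof is a packing argument in the style of \cite{HT}. For $w>M$, we combine many small instances of one-way marginals, following the composition idea of \cite{BUV,LT}.

\begin{defin}\label{def:block}
Let $G,b,d\ge1$ be integers. Let $\Psi$ be a multiset of at most $8b^2$ vectors in $\{\pm1\}^b$ such that a uniform element has unbiased, four-wise independent coordinates; such a multiset exists by \cite{ABI}. The \emph{block class} $\Q_{G,b,d}$ on the universe $[G]\times[b]\times\{\pm1\}^d$ consists of the queries
\[
q(g,i,u)=\omega_g\psi_iu_j,\qquad \omega\in\{\pm1\}^G,\quad\psi\in\Psi,\quad j\in[d].
\]
A pair $\beta=(g,i)$ is called a \emph{block}. On a larger universe, the queries are extended by zero.
\end{defin}

\begin{teo}\label{thm:lower}
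There is a universal constant $N_0$ such that the following holds. If $N\ge N_0$, $0\le\delta\le n^{-2}$, $m\ge N^3$ and $1\le w\le\min\{k,\sqrt{kM}\}$, then
\[
\sup_{\Q\in\mathfrak Q(k,m,w)}\cE(\Q)\asymp\rho,\qquad
\sup_{\Q\in\mathfrak Q(k,m,w)}\cR(\Q)\asymp\rho+\rho_0 .
\]
\end{teo}

The upper limit on $w$ loses nothing, because every class has width at most $\min\{k,\sqrt{2kM}\}$. Some lower limit on $m$ is necessary, because a few queries are better answered by perturbing each answer. For $M\le w\le\sqrt{MN}$, the rate is $\rho\asymp w/N$. For $w\ge\sqrt{MN}$, the width enters only through the logarithm $L$.

\subsection{Comparing with the conjectured rate}\label{sec:conj}

Letting $m$ grow gives the rate in terms of the width alone.

\begin{cor}\label{cor:width}
Let $N\ge N_0$, $0\le\delta\le n^{-2}$ and $1\le w\le k$, and put $K_\infty=\min\{\log(1/\delta),\eps n,\log(ek/w)\}$. Then
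\[
\sup_{w(\Q)\le w}\cE(\Q)\asymp\min\left\{1,\frac{w\sqrt{K_\infty}}{\eps n}\right\},\qquad
\sup_{w(\Q)\le w}\cR(\Q)\asymp\min\left\{1,\sqrt{\frac wn}+\frac{w\sqrt{K_\infty}}{\eps n}\right\}.
\]
\end{cor}

For constant $\eps$, the polynomial part of \eqref{eq:dpam} is therefore correct, but it is caused by sampling. As a statement about the guarantee \eqref{eq:dpam} for all $\eps$, the conjecture fails. For fixed $k,w$ and $\eps=n^{-1/2}$, the guarantee is at least of order $n^{-1/4}$, whereas the optimal error is of order $n^{-1/2}$. This last observation needs only the noisy histogram.

The case of queries in the Euclidean unit ball is singled out in \cite{MLB}. There $w(\Q)\le\sqrt{2M}$, so Theorem \ref{thm:upper} gives $\cE(\Q)\lesssim M/N$. Since $\EE\|\cP_n-\cP\|_2\le n^{-1/2}$, we also get $\cR(\Q)\lesssim n^{-1/2}+M/N$. Thus the lower bound of \cite{BUV} does not carry over to such classes.

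\section{Smoothed-oracle algorithms: A phase transition at $w^3\approx\eps n$}\label{sec:oracle}

We now ask how much can be gained without changing the way in which DPAM accesses the data.

\begin{defin}
A \emph{smoothed-oracle algorithm with budget $R$} knows $\Q$, may be randomized, and sees the data only through a bounded number of adaptive calls. In call $t$, it chooses $\D_t\in\RR^k$ and $\sigma_t>0$ and receives
\[
g_t=\argmax_{q\in\Q}\langle q,\cP_n-\D_t+\sigma_t\xi_t\rangle ,
\]
where $\xi_t\sim\mathcal N(0,I_k)$ is fresh and is not revealed. Every run must satisfy $\sum_t\sigma_t^{-2}\le R^2$. We define $\cS_R(\Q)$ like $\cE(\Q)$, with the infimum taken over these algorithms.
\end{defin}

For $\delta>0$, DPAM is such an algorithm with
\begin{equation}\label{eq:R}
R=\frac{\eps n}{4\sqrt{\log(1/\delta)}}.
\end{equation}
For this $R$, any $T$ calls with $\sigma_t=\sqrt T/R$ are $(\eps,\delta)$-DP, by composition of Gaussian mechanisms as in \cite{MLB}. The algorithms below have this form. In this notation, the error in \eqref{eq:dpam} is $\sqrt{w/R}\,\log^{1/4}k$.

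\subsection{A cutting-plane method}

The center-of-gravity method usually needs a number of cuts proportional to the dimension. Algorithm \ref{alg:cut} avoids this by measuring volume with a Laplace distribution. Translating a set by a point of the simplex changes its Laplace measure by a factor that does not depend on $k$. As a result, $T$ cuts give accuracy about $w/T$, whereas mirror descent gives about $1/\sqrt T$.

Barycenters of log-concave priors are used for learning in \cite{GNT}. Since the oracle returns no function values, we form the output from an accuracy certificate in the sense of \cite{NOR}. We make no claim about running time.

\begin{algorithm}[ht]
\caption{Center of gravity under a Laplace measure}\label{alg:cut}
\begin{algorithmic}[1]
\State \textbf{Input}: $\Q$, a budget $R$, and an integer $T\ge4$
\State Let $\zeta$ have i.i.d.\ standard Laplace entries, and let $\pi$ be the law of $4\zeta/T$
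\State $r=8\,\EE\|\zeta\|_\Q/T$, \ $\mathcal B=\{v\in\RR^k:\|v\|_\Q\le r\}$, \ $V_1=\Delta_k+\mathcal B$
\For{$t=1,\dots,T$, as long as $\pi(V_t)>0$,}
\State Let $c_t$ be the barycenter of $\pi(\cdot\mid V_t)$, and choose $\D_t\in\Delta_k$ with $\|c_t-\D_t\|_\Q\le r$
\State Call the oracle at $\D_t$ with $\sigma_t=\sqrt T/R$ and receive $g_t$
\State $V_{t+1}=\{v\in V_t:\langle g_t,v-c_t\rangle>0\}$
\EndFor
\State Choose a probability vector $(\lambda_t)$ that minimizes $\max_{x\in\Delta_k}\sum_t\lambda_t\langle g_t,x-\D_t\rangle$
\State \textbf{Output}: $\sum_t\lambda_t\D_t$
\end{algorithmic}
\end{algorithm}

In the next two theorems, $R_0$ is a sufficiently large universal constant.

\begin{teo}\label{thm:oupper}
Let $R\ge R_0$ and $1\le w\le R$. Every query class with $w(\Q)\le w$ satisfies
\[
\cS_R(\Q)\le C\min\left\{1,\ \sqrt{\frac wR}\,\log^{1/4}k,\ \frac{w\log^{1/6}(k)\log^{1/3}(R)}{R^{2/3}}\right\}.
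\]
\end{teo}

\subsection{A lower bound for all smoothed-oracle algorithms}

We extend each query of a block class by coordinates of its own, on which no record lies. The smoothing noise on these coordinates perturbs the queries independently. The maximizer then reveals much less about the data than the budget allows.

\begin{teo}\label{thm:olower}
Let $R_0\le R\le n$, $k\ge R^6$ and $1\le w\le R$, and put $Y=w^3/(R\log^2R)$. There is a query class with $|\Q|\le R^4$ and $w(\Q)\le w$ such that
\[
\cS_R(\Q)\ge
\begin{cases}
c\,\dfrac{w}{R^{2/3}\log^{1/3}R}&\text{if }Y\le1,\\[3mm]
c\min\left\{1,\sqrt{\dfrac wR}\,\log^{1/4}(e+Y)\right\}&\text{if }Y>1.
\end{cases}
\]
\end{teo}

Under these assumptions, the worst-case value of $\cS_R$ is $\min\{\sqrt{w/R},w/R^{2/3}\}$, up to powers of $\log k$. If also $w\ge R^{2/5}$ and $\log k=\mathcal O(\log R)$, the two theorems agree up to constants. In that range, with the budget \eqref{eq:R}, the optimal error is exactly of the order in \eqref{eq:dpam}, capped at one.

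\section{Conclusion}

Table \ref{tab} summarizes the results. At a given Gaussian width, the square-root rate of \cite{MLB} has two sources. It is the worst-case sampling error for constant $\eps$, and it is the price of the smoothed oracle when $w^3$ exceeds $\eps n$. Privacy itself costs only $\rho$.

We have not determined the minimax rate for $m<(\eps n)^3$ or for $\eps>1$. A logarithmic gap also remains between Theorems \ref{thm:oupper} and \ref{thm:olower} for small widths and for superpolynomial universes.

\begin{table}[ht]
\centering
\begin{tabular}{l|l}
\toprule
\textbf{Established} & \textbf{Upper bound}\\
\midrule
Gaussian histogram & $w\sqrt\Lambda/N$\\
Multiplicative weights \cite{HR,HLM} & $(\Lambda\log k)^{1/4}\sqrt{M/N}$\\
Pure privacy \cite{Fit,Zou} & $\sqrt{M\log k/N}$\\
DPAM \cite{MLB} & $(\Lambda\log k)^{1/4}\sqrt{w/N}$\\
\midrule
\textbf{New} & \textbf{Upper and lower bound}\\
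\midrule
All private algorithms & $\min\{1,\,(w+M)/N,\,w\sqrt K/N,\,\sqrt{M\kappa(L)/N}\}$\\
Smoothed-oracle algorithms & $\min\{\sqrt{w/R},\,w/R^{2/3}\}$, up to powers of $\log k$\\
\bottomrule
\end{tabular}
\caption{Worst-case empirical error. The last two rows hold under the assumptions of Theorems \ref{thm:lower} and \ref{thm:olower}, respectively.}\label{tab}
\end{table}

\begin{thebibliography}{99}
\small
\bibitem{ABI} N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 1986.
\bibitem{AFN} H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
\bibitem{BBNS} J. B{\l}asiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. \emph{SODA}, 2019.
\bibitem{BR} A. Blum, A. Roth. Fast private data release algorithms for sparse queries. arXiv:1111.6842.
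\bibitem{BNSV} M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. \emph{FOCS}, 2015.
\bibitem{BUV} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{SIAM J. Comput.}, 2018.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{DR} C. Dwork, A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{Fit} J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
\bibitem{GHS} U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. \emph{ALT}, 2020.
\bibitem{GNT} R. Gilad-Bachrach, A. Navot, N. Tishby. Bayes and Tukey meet at the center point. \emph{COLT}, 2004.
\bibitem{HJW} Y. Han, J. Jiao, T. Weissman. Minimax estimation of discrete distributions under $\ell_1$ loss. \emph{IEEE Trans. Inf. Theory}, 2015.
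\bibitem{Har} M. Hardt. \emph{A Study of Privacy and Fairness in Sensitive Data Analysis}. PhD thesis, Princeton, 2011.
\bibitem{HLM} M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. \emph{NIPS}, 2012.
\bibitem{HR} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem{HT} M. Hardt, K. Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem{KN} A. Kattis, A. Nikolov. Lower bounds for differential privacy from Gaussian width. arXiv:1612.02914.
\bibitem{LeT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LV} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\bibitem{LT} X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.
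\bibitem{MN} M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
\bibitem{MLB} G. Micali, C. Lezane, A. Betken. Differentially private algorithms for linear queries via stochastic convex optimization. arXiv preprint, November 2024.
\bibitem{NOR} A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 2010.
\bibitem{SU} T. Steinke, J. Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality}, 2016.
\bibitem{Tal} M. Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{Zou} Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.
\end{thebibliography}

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

Section \ref{app:aux} collects auxiliary results. Sections \ref{app:minimax} and \ref{app:oracle} prove the results of Sections \ref{sec:minimax} and \ref{sec:oracle}.

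\paragraph{Notation:} The vectors $\xi$ and $\zeta$ have i.i.d.\ standard Gaussian and standard Laplace entries, respectively. To \emph{project} a list of answers $(a_q)_{q\in\Q}$ means to output a minimizer of $\max_q|a_q-\langle q,\D\rangle|$ over $\D\in\Delta_k$. Since $\cP_n$ is a candidate, this at most doubles the empirical error. Any output in $\Delta_k$ has error at most $2$.

\section{Auxiliary results}\label{app:aux}

We use the following standard facts; see \cite{LeT} for (F1)--(F3) and \cite[Chapter 2]{Tal} for (F4).
\begin{itemize}
\item[(F1)] $\sqrt{2/\pi}\,\max_q\|q\|_2\le w(\Q)\le\sqrt{2\log|\Q|}\,\max_q\|q\|_2$.
\item[(F2)] (Contraction.) $\EE\|(a_z\xi_z)_z\|_\Q\le\|a\|_\infty w(\Q)$ for $a\in\RR^k$.
\item[(F3)] (Sudakov.) For $u>0$, some subset of $\Q$ of size at most $e^u$ is within Euclidean distance $Cw(\Q)/\sqrt u$ of every $q\in\Q$.
\item[(F4)] (Generic chaining with two metrics, and the majorizing measure theorem.) We have $\EE\|\zeta\|_\Q\le C\big(w(\Q)+\sum_{j\ge0}2^je_j\big)$. Here $e_j$ is the least radius at which $\Q$ is covered in $\ell_\infty$ by $2^{2^j}$ of its points, or by one point if $j=0$.
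\item[(F5)] (Group privacy.) If $\cA$ is $(\eps',\delta')$-DP and $S,S'$ differ in at most $h$ records, then $\PP(\cA(S)\in O)\le e^{\eps'h}\big(\PP(\cA(S')\in O)+h\delta'\big)$.
\end{itemize}

\begin{lema}\label{lem:noise}
Let $\Q\in\mathfrak Q(k,m,w)$ with $m\ge3$ and $1\le w\le k$. Then
\begin{enumerate}
\item[(i)] $\EE\|\zeta\|_\Q\le C\min\{w+M,\ w\sqrt M,\ w\sqrt{\log(ek/w)}\}$;
\item[(ii)] $\EE\|\cP_n-\cP\|_\Q\le C\rho_0$ whenever $S\sim\cP^n$.
\end{enumerate}
\end{lema}

\begin{proof}
(i) By (F1) and (F3), $e_j\le\min\{2,Cw2^{-j/2}\}$. Also $e_j=0$ once $2^{2^j}\ge m$. Hence (F4) gives the first two bounds. For the third, write $\zeta_z=\sqrt{2E_z}\,\xi_z$ with independent standard exponential variables $E_z$, and let $t=\log(ek/w)\ge1$. By (F2), the coordinates with $E_z\le t$ contribute at most $\sqrt{2t}\,w$. The others have expected $\ell_1$-norm at most $ke^{-t}\sqrt{2(t+1)}\le w\sqrt t$.

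(ii) Hoeffding's inequality gives the bound $\sqrt{2M/n}$. Gaussian symmetrization, after collecting equal records, gives
\[
\EE\|\cP_n-\cP\|_\Q\le\sqrt{2\pi/n}\ \EE\big\|\big(\sqrt{\cP_n(z)}\,\xi_z\big)_z\big\|_\Q .
\]
Condition on $S$. At most $w$ coordinates have $\cP_n(z)>1/w$. By Cauchy--Schwarz, their expected $\ell_1$-norm is at most $\sqrt w$. By (F2), the other coordinates contribute at most $w^{-1/2}w=\sqrt w$.
\end{proof}

The next lemma is a form of the resampling argument in \cite{BNSV}.

\begin{lema}\label{lem:resample}
Let $n\ge2$, and let $\bar\cE(\Q)$ be the optimal empirical error under $(3\eps,40\delta)$-DP. Then $\bar\cE(\Q)\le\min\{\cE(\Q),\cR(\Q)\}$.
\end{lema}

\begin{proof}
Only $\bar\cE\le\cR$ needs proof. Run an $(\eps,\delta)$-DP algorithm on $n$ independent draws from $\cP_n$. The empirical error of this procedure is the population error of the algorithm at $\cP=\cP_n$.

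Let $S,S'$ differ in record $i$, and let $J\sim\mathrm{Bin}(n,1/n)$ count the draws of index $i$. Let $a,a'$ be the probabilities of an output event under $S,S'$. Let $a_0$ be its probability when each draw of $i$ is replaced by a uniform draw from the other indices. The replaced sample is independent of $J$, so (F5) gives
\begin{align*}
a&\le a_0\,\EE e^{\eps J}+\delta\,\EE Je^{J}\le e^{2\eps}a_0+e^e\delta,\\
a'&\ge a_0\,\EE e^{-\eps J}-\delta\,\EE J\ge e^{-\eps}a_0-\delta .
\end{align*}
Hence $a\le e^{3\eps}a'+(e^3+e^e)\delta\le e^{3\eps}a'+40\delta$.
\end{proof}

For a vector $v$ and a block $\beta$, write $v^\beta:=\sum_{u\in\{\pm1\}^d}v(\beta,u)\,u\in\RR^d$.

\begin{lema}\label{lem:block}
The block class has at most $2^{G+3}b^2d$ queries, and every $v$ satisfies
\[
\|v\|_{\Q_{G,b,d}}\ge\frac1{d\sqrt{3b}}\sum_\beta\|v^\beta\|_1 .
\]
\end{lema}

\begin{proof}
The count is immediate. Let $\psi$ be uniform on $\Psi$, let $x\in\RR^b$, and put $Z=\langle\psi,x\rangle$. Then $\EE Z^2=\|x\|_2^2$ and $\EE Z^4\le3\|x\|_2^4$. By H\"older's inequality, $\EE|Z|\ge\|x\|_2/\sqrt3\ge\|x\|_1/\sqrt{3b}$. Maximizing over $\omega$ and averaging over $\psi$ and $j$ gives
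\[
\|v\|_{\Q_{G,b,d}}\ge\frac1d\sum_{j}\sum_g\EE\Big|\sum_i\psi_iv_j^{(g,i)}\Big|,
\]
and the claim follows.
\end{proof}

\section{Proofs for the results in Section \ref{sec:minimax}}\label{app:minimax}

\subsection{Proof of Proposition \ref{prop:radius}: Privacy and accuracy of Algorithm \ref{alg:main}}

\textbf{Privacy.} The histogram has $\ell_1$-sensitivity $2/n$, so $y$ is $(\eps/2,0)$-DP. Fix $y$. By composition, it suffices to show that the transcript $(q_1,\dots,q_T)$ is $(\eps/2,\delta)$-DP.

Suppose first that $\Lambda<L$. Each selection is $\eps_0$-DP with $\eps_0=4\lambda/n=\eps/(4\sqrt{\Lambda T})$. By advanced composition \cite[Theorem 3.20]{DR}, the transcript is $(\eps_0\sqrt{2T\Lambda}+2T\eps_0^2,\delta)$-DP. The first parameter is at most $\eps/2$.

Now suppose that $L\le\Lambda$, and put $\tau=16L/N$. Fix a transcript, which also fixes $p_1,\dots,p_T$. Its log-probability, as a function of $u=\cP_n-y+\chi$, is
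\[
f(u)=\sum_t\Big(\lambda\langle q_t,u-p_t\rangle-\log\sum_{q\in\Q}e^{\lambda\langle q,u-p_t\rangle}\Big).
\]
The second derivative of each summand in the coordinate $z$ is $-\lambda^2$ times a variance of $q(z)\in[-1,1]$. Hence $\partial_z^2f\ge-\lambda^2T$.

Put $F(v)=\log\EE_\chi e^{f(v+\chi)}$. This function is differentiable, since $f\le0$ and $f$ has a bounded gradient. Let $\mathbf e_z$ be the $z$-th unit vector. Mixtures of log-convex functions are log-convex, so $h\mapsto F(v+h\mathbf e_z)+\lambda^2Th^2/2$ is convex. Shifting $\chi_z$ by $\tau$ changes its probabilities by a factor of at most $e^{2L}$. Together, these facts give
\[
\pm\tau\,\partial_zF(v)\le F(v\pm\tau\mathbf e_z)-F(v)+\frac{\lambda^2T\tau^2}2\le2L+\frac{\lambda^2T\tau^2}2 .
\]
Since $\lambda^2T=N^2/(256L)$, we get $|\partial_zF|\le N/8+N/32\le N/4$. Replacing a record moves $v=\cP_n-y$ by at most $2/n$ in $\ell_1$. It therefore changes $F(v)$ by at most $\eps/2$.

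\medskip\noindent\textbf{The noise terms.} Let $X$ be either $y-\EE y$ or $\chi$. Its entries are independent and centered. We claim that, for all $q\in\Q$ and all integers $l\ge2$,
\begin{equation}\label{eq:moments}
\sum_z\EE|q(z)X_z|^l\le4N\,l!\,(16/N)^l .
\end{equation}
Recall that $|q(z)|\le1$ and $\sum_z|q(z)|^l\le Ne^L$.

Consider $X=y-\EE y$. If $\cP_n(z)\le4L/N$, the positive part in line 3 is at most $(4/N)(\zeta_z-L)_+$. Centering costs a factor $2^l$, so $\EE|X_z|^l\le l!\,(8/N)^le^{-L}$. There are at most $N$ other coordinates. For these, $\EE|X_z|^l\le l!\,(8/N)^l$, because $y_z$ is a $(4/N)$-Lipschitz function of $\zeta_z$. This proves \eqref{eq:moments}.

For $X=\chi$, the inequality $(Lj)^l\le l!\,e^{Lj}$ gives
\[
\EE|\chi_z|^l\le2(16/N)^l\sum_{j\ge1}(Lj)^le^{-2Lj}\le4\,l!\,(16/N)^le^{-L},
\]
and \eqref{eq:moments} follows again.

Expanding the exponential, \eqref{eq:moments} yields $\log\EE e^{h\langle q,X\rangle}\le8N(16h/N)^2$ for $0\le h\le N/32$. Since $M\le N$, we may take $h=\sqrt{MN}/32$. Then
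\begin{equation}\label{eq:noise}
\EE\|X\|_\Q\le\frac1h\log\sum_q\EE e^{h\langle q,X\rangle}\le\frac{3M}h=96\sqrt{M/N}.
\end{equation}

\noindent\textbf{The residual.} Put $x^\circ=\cP_n-\EE y$. As a function of $\cP_n(z)$, the mean $\EE y_z$ vanishes at zero, is nondecreasing and is $1$-Lipschitz. By Jensen's inequality, it is at least $\cP_n(z)-10L/N$. Thus $0\le x^\circ_z\le\min\{\cP_n(z),10L/N\}$. In particular, $x^\circ\in\mathcal K$ and
\[
D_\theta(x^\circ,0)\le\sum_zx_z^\circ\log(1+x_z^\circ/\theta)\le\log(1+10Le^L)\le4L .
\]

\noindent\textbf{Mirror descent.} For $p\in\mathcal K$ and $q\in\Q$, we have $\sum_z(p_z+\theta)q(z)^2\le2$. By Cauchy--Schwarz, $\|v\|_\Q^2\le2\sum_zv_z^2/(p_z+\theta)$ for every $v$. The last sum is the Hessian form of $H_\theta$ at $p$, so $D_\theta(p',p)\ge\|p'-p\|_\Q^2/4$ on $\mathcal K$. The optimality condition for line 8 now gives
\begin{align*}
\eta\langle q_t,x^\circ-p_t\rangle
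&\le D_\theta(x^\circ,p_t)-D_\theta(x^\circ,p_{t+1})+\eta\langle q_t,p_{t+1}-p_t\rangle-D_\theta(p_{t+1},p_t)\\
&\le D_\theta(x^\circ,p_t)-D_\theta(x^\circ,p_{t+1})+\eta^2 .
\end{align*}
Summing over $t$, we obtain $\frac1T\sum_t\langle q_t,x^\circ-p_t\rangle\le4\sqrt{L/T}$.

Let $u=\cP_n-y+\chi$ and $\bar p=\frac1T\sum_tp_t$. Given the past, the selection in line 7 satisfies $\EE\langle q_t,u-p_t\rangle\ge\|u-p_t\|_\Q-M/\lambda$. By convexity,
\[
\EE\|\cP_n-y-\bar p\|_\Q\le\EE\|\chi\|_\Q+\frac M\lambda+4\sqrt{\frac LT}+\EE\|u-x^\circ\|_\Q .
\]
Since $u-x^\circ=\chi-(y-\EE y)$, the first and last terms are bounded by \eqref{eq:noise}. By the choice of $T$ and $\lambda$, the middle terms are of order $\sqrt{M\sqrt{L\Gamma}/N}=\sqrt{M\kappa(L)/N}$. The final projection costs a factor of two. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

By Lemma \ref{lem:noise}(ii), it suffices to bound $\cE(\Q)$.

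\medskip\noindent\textbf{Noisy histograms.} Project the answers of the $(\eps,0)$-DP vector $\cP_n+2\zeta/N$. By Lemma \ref{lem:noise}(i),
\[
\cE(\Q)\lesssim\frac1N\min\{w+M,\ w\sqrt M,\ w\sqrt{\log(ek/w)}\}.
\]
For $\delta>0$, the Gaussian mechanism $\cP_n+C\sqrt\Lambda\,\xi/N$ gives $\cE(\Q)\lesssim w\sqrt\Lambda/N$.

Next, take the subset from (F3) with $u=N$ and add its negatives. The result is a class $\Q'\subset\Q$ with $\log|\Q'|\le2N$, so $\cE(\Q')\lesssim w\sqrt N/N$. For $\D\in\Delta_k$, we have $\|\cP_n-\D\|_\Q\le\|\cP_n-\D\|_{\Q'}+Cw/\sqrt N$. Hence $\cE(\Q)\lesssim w\sqrt N/N$ as well. This proves the second and third bounds in $\rho$.

\medskip\noindent\textbf{Chaining.} Put $M_j=2^{-j}M$, and let $J$ be the largest index with $M_J\ge1$. Let $\Q_0=\Q$ and $\Q_{J+1}=\{0\}$. For $1\le j\le J$, let $\Q_j$ be the subset from (F3) with $u=M_j$. Assign to each $q\in\Q_j$ a nearest point $q^+\in\Q_{j+1}$ in Euclidean distance, and put
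\[
\mathcal U_j=\{\pm(q-q^+)/2:q\in\Q_j\},\qquad0\le j\le J.
\]
These are query classes with $\log|\mathcal U_j|\le2M_j$. By (F1) and (F3), their elements have squared norm at most $Cw^2/M_j$. Every $q\in\Q$ is a sum $2\sum_ju_j$ with $u_j\in\mathcal U_j$.

Release $\mathcal U_j$ with the privacy parameters $\eps_j=2^{-j/2}\eps/4$ and $\delta_j=2^{-j-1}\delta$. These sum to at most $\eps$ and $\delta$. Proposition \ref{prop:radius} applies with $N_j=\eps_jn$, with $2M_j$ in place of $M$, and with
\[
L_j=\log\Big(e+\frac{Cw^2}{M_jN_j}\Big)\lesssim(j+1)L,\qquad \log(1/\delta_j)\le(j+2)\Lambda .
\]
If $2M_j>N_j$, a fixed output already satisfies the bound of the proposition. The expected error on $\mathcal U_j$ is therefore at most $C2^{-j/4}\sqrt{j+1}\,\sqrt{M\kappa(L)/N}$, which is summable in $j$. Answer each $q$ by combining the answers to its components $u_j$, and project. This gives the fourth bound in $\rho$. \qed

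\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:width}}

The upper bounds are Theorem \ref{thm:upper}. By Lemma \ref{lem:resample}, it remains to show that $\sup\bar\cE\gtrsim\rho$ and $\sup\cR\gtrsim\rho_0$. Throughout this subsection, the assumptions of Theorem \ref{thm:lower} hold, and ``private'' means $(\bar\eps,\bar\delta)$-DP with $\bar\eps=3\eps\le3$ and $\bar\delta=40\delta$. Taking $N_0$ large makes $n$, $M$ and $\Lambda$ large. We will use that
\begin{equation}\label{eq:delta}
ne^\gamma\bar\delta\le40n^{-1/2}\qquad\text{for every real }\gamma\le\Lambda/4 .
\end{equation}

We first prove a version of the bound of Steinke and Ullman \cite{SU} for one-way marginals. As in their work, the proof combines fingerprinting with group privacy.

\begin{lema}\label{lem:marg}
There is a constant $c_0>0$ with the following property. Let $1\le\ell\le n$ and $\bar\eps\ell\le\max\{3,c_0\kappa(d)\}$. Then there is a random dataset $X$ of $\ell$ records in $\{\pm1\}^d$, with average $\bar X$, such that every private algorithm $B$ satisfies $\EE\|B(X)-\bar X\|_1\ge d/100$.
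\end{lema}

\begin{proof}
Clipping does not increase the error, so let $B$ take values in $[-1,1]^d$.

Suppose that $\bar\eps\ell\le3$. Let all records equal one uniform point $U$. Fix $j$ and the other coordinates of $U$. Let $p_+=\PP(B_j\le0\mid U_j=1)$ and $p_-=\PP(B_j>0\mid U_j=-1)$. By (F5), $1-p_+\le e^3(p_-+n\bar\delta)$. By \eqref{eq:delta}, $p_++p_-\ge e^{-3}/2$. Hence $\EE|B_j-U_j|\ge e^{-3}/4\ge1/100$.

Now suppose that $3<\bar\eps\ell\le c_0\kappa(d)$. Put $h=\min\{\ell,\lfloor\Lambda/(4\bar\eps)\rfloor\}$ and $\gamma=\bar\eps h$. Then $1\le\min\{\bar\eps\ell,\Lambda/8\}\le\gamma\le\Lambda/4$. Split the records into $t\le2\ell/h$ groups of size at most $h$. Draw $\mu$ uniformly from $[-1,1]^d$. Given $\mu$, draw $U_1,\dots,U_t\in\{\pm1\}^d$ independently, with independent coordinates and mean $\mu$. All records of group $i$ equal $U_i$.

Put $Z_i=\langle B(X),U_i-\mu\rangle$ and $W=\sum_iU_i$. The uniform prior gives $\EE[\mu\mid U_1,\dots,U_t]=W/(t+2)$. Also $\EE\langle U_i,W\rangle=d(t+2)/3$ for every $i$, and $\bar X$ is a convex combination of the $U_i$. Consequently,
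\begin{equation}\label{eq:fp}
\sum_i\EE Z_i=\frac2{t+2}\,\EE\langle B(X),W\rangle\ge\frac{2d}3-2\,\EE\|B(X)-\bar X\|_1 .
\end{equation}

Replace $U_i$ by a conditionally independent copy in the input of $B$. By Hoeffding's inequality, the resulting version of $Z_i$ exceeds $u>0$ with probability at most $e^{-u^2/(2d)}$. By (F5),
\[
\PP(Z_i>u)\le e^{\gamma-u^2/(2d)}+he^\gamma\bar\delta .
\]
Since $Z_i\le2d$, integrating over $u\ge\sqrt{2\gamma d}$ gives $\EE Z_i\le3\sqrt{\gamma d}+2dhe^\gamma\bar\delta$. Therefore
\[
\sum_i\EE Z_i\le6\sqrt d\,\frac{\bar\eps\ell}{\sqrt\gamma}+4dne^\gamma\bar\delta .
\]
As $\kappa(d)=\min\{d,\sqrt{d\Lambda}\}$, we have $\bar\eps\ell/\sqrt\gamma\le\max\{\sqrt{c_0},3c_0\}\sqrt d$. For small $c_0$, this and \eqref{eq:delta} bound the sum by $d/3$. Now \eqref{eq:fp} shows that the error is at least $d/6$.
\end{proof}

\noindent\textbf{The case $w\le M$ or $N\le M$.} Here $\rho\le2\min\{M,N,w\sqrt K\}/N$. Note that $K\ge1$, and put
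\[
J=\max\{2,\lfloor e^{K/4}\rfloor\},\qquad
t=\max\Big\{1,\Big\lfloor\frac{\min\{M,N,w\sqrt K\}}{4K}\Big\rfloor\Big\},\qquad
a=\frac12\min\Big\{1,\frac w{t\sqrt K}\Big\}.
\]
On the universe $[t]\times[J]$, let $\Q$ consist of the indicators of the sets $\{(i,\vartheta_i):i\in[t]\}$, for $\vartheta\in[J]^t$, multiplied by $\pm a$. This class belongs to $\mathfrak Q(k,m,w)$:
\begin{itemize}
\item If $t=1$, then $tJ\le\max\{2,(ek)^{1/4}\}\le k$. Otherwise $t\le w/4$ and $J\le2k/w$, so again $tJ\le k$.
\item The number of queries is $2J^t\le\max\{4,2e^{M/4}\}\le m$.
\item The width is at most $at\sqrt{2\log(2J)}\le2at\sqrt K\le w$.
\end{itemize}
Averaging over the two signs shows that
\begin{equation}\label{eq:osc}
\|v\|_\Q\ge\frac a2\sum_i\Big(\max_jv(i,j)-\min_jv(i,j)\Big).
\end{equation}

Let $h=\lfloor(3+\log(J-1))/\bar\eps\rfloor$, so that $h\gtrsim K/\eps$. Choose integers $0\le h_i\le h$ with sum $\min\{n,th\}$. For a uniform $\vartheta$, place $h_i$ records at $(i,\vartheta_i)$, and place all remaining records at a fixed point. Subtract the contribution of the fixed records from the output of a private algorithm. Let $\hat\vartheta_i$ be the position of a largest entry in row $i$ of the result. If $\hat\vartheta_i\ne\vartheta_i$, then the $i$-th summand in \eqref{eq:osc}, applied to the error vector, is at least $h_i/n$.

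Let $p=\PP(\hat\vartheta_i=\vartheta_i)$. Apply (F5) to the event $\{\hat\vartheta_i=j\}$ under $\vartheta_i=j$ and $\vartheta_i=j'$, and average over $j\neq j'$. Since $e^{\bar\eps h}\le e^3(J-1)\le e^{3+K/4}$, we get from \eqref{eq:delta} that
\[
p\le e^{\bar\eps h}\Big(\frac{1-p}{J-1}+n\bar\delta\Big)\le e^3(1-p)+\frac12 .
\]
Thus $1-p\ge c$. As $tK\le N$, we conclude that
\[
\bar\cE(\Q)\gtrsim a\min\Big\{1,\frac{tK}N\Big\}=\frac{\min\{tK,w\sqrt K\}}{2N}\gtrsim\frac{\min\{M,N,w\sqrt K\}}N\gtrsim\rho .
\]

\noindent\textbf{The case $M<\min\{w,N\}$.} Put $k'=w^2/M$, so that $M\le k'\le k$. Let $d$ be the largest integer with $2^d\le2+k'/N$ and $\kappa(d)\le N/M$. The value $d=1$ satisfies both conditions. By maximality, $d+1\ge L$ or $\kappa(d+1)>N/M$. Since $\kappa(d+1)\le2\kappa(d)$, it follows that
\begin{equation}\label{eq:kappa}
\kappa(d)\ge\tfrac12\min\{\kappa(L),N/M\}.
\end{equation}
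Put
\[
G=\lfloor M/8\rfloor,\qquad b=\Big\lfloor\frac{\min\{k',N/\kappa(d)\}}{3G}\Big\rfloor\ge1,\qquad s=Gb,\qquad \Q=\tfrac12\Q_{G,b,d}.
\]
This class belongs to $\mathfrak Q(k,m,w)$:
\begin{itemize}
\item Its universe has $s2^d\le2s+sk'/N\le k'$ points.
\item Since $d\le\kappa(d)^2$, it has at most $2^GN^2\le m^{1/8}m^{2/3}\le m$ queries.
\item By (F1), its width is at most $\frac12\sqrt{2k'M}\le w$.
\end{itemize}

Let $\ell=\lfloor\max\{3,c_0\kappa(d)\}/\bar\eps\rfloor$, so that $\ell\gtrsim\kappa(d)/\eps$. Choose integers $0\le n_\beta\le\ell$ with sum $\min\{n,s\ell\}$. Fill each block with $n_\beta\ge1$ independently with the dataset of size $n_\beta$ from Lemma \ref{lem:marg}. Place all remaining records at a fixed point, and let $x^{\rm fix}$ be their contribution to $\cP_n$.

Let $\cA$ be private. Given the other blocks, $(n/n_\beta)(\cA(S)-x^{\rm fix})^\beta$ is a private estimate of the average in block $\beta$. By Lemma \ref{lem:marg}, $\EE\|(\cA(S)-\cP_n)^\beta\|_1\ge dn_\beta/(100n)$. We now use Lemma \ref{lem:block}, the inequality $s\kappa(d)\le N$, and \eqref{eq:kappa}:
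\[
\bar\cE(\Q)\gtrsim\frac{s\kappa(d)}{N\sqrt b}=\frac{\sqrt{Gs}\,\kappa(d)}N
\gtrsim\min\Big\{\frac wN,\sqrt{\frac{M\kappa(d)}N}\Big\}
\gtrsim\min\Big\{1,\frac wN,\sqrt{\frac{M\kappa(L)}N}\Big\}\ge\frac\rho2 .
\]

\noindent\textbf{The sampling error.} Let $k_0=\max\{2,\lfloor\min\{w,M\}\rfloor\}\le k$ and $\Q=\{\pm\frac12\}^{k_0}$. Then $|\Q|\le m$ and $w(\Q)\le k_0/2\le w$. On these $k_0$ points, $\|\cdot\|_\Q$ is half the $\ell_1$-norm. Even without privacy, the minimax $\ell_1$-risk for a distribution on $k_0\ge2$ points is at least $c\min\{1,\sqrt{k_0/n}\}$; see, for example, \cite{HJW}. Hence $\cR(\Q)\gtrsim\rho_0$, which completes the proof of Theorem \ref{thm:lower}.

\medskip
For Corollary \ref{cor:width}, apply the theorem to every $m$ with $M\ge\max\{k,N\}$. Then $K=K_\infty$ and $\min\{w,M\}=w$, and the second and fourth terms of $\rho$ are at least one. \qed

\section{Proofs for the results in Section \ref{sec:oracle}}\label{app:oracle}

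\subsection{Proof of Theorem \ref{thm:oupper}}

We make at most $T$ calls, each with $\sigma=\sqrt T/R$. By the definition of $g_t$,
\begin{equation}\label{eq:approx}
\|\cP_n-\D_t\|_\Q\le\langle g_t,\cP_n-\D_t\rangle+2\sigma\|\xi_t\|_\Q .
\end{equation}

\noindent\textbf{Multiplicative weights.} This part rederives the rate of \cite{MLB} for the empirical error, without their condition on $n$. Take $\D_t\propto\exp(\eta\sum_{i<t}g_i)$ with $\eta=\sqrt{\log k/T}$. The standard regret bound is $\frac1T\sum_t\langle g_t,\cP_n-\D_t\rangle\le2\sqrt{\log k/T}$. By \eqref{eq:approx}, the average of the $\D_t$ has expected error at most $2\sqrt{\log k/T}+2w\sqrt T/R$. The choice $T=\lceil R\sqrt{\log k}/w\rceil$ gives the second bound.

\medskip\noindent\textbf{Algorithm \ref{alg:cut}.} The sets $V_t$ are convex and $V_1$ is closed. Hence $c_t\in V_1$, and $\D_t$ exists. By Markov's inequality, $\pi(\mathcal B)\ge1/2$. The density of $\pi$ is proportional to $e^{-T\|v\|_1/4}$, so
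\[
\pi(x+\mathcal B)\ge e^{-T/4}/2\qquad\text{for all }x\in\Delta_k .
\]
Under a log-concave density, every half-space that contains the barycenter has probability at least $1/e$ \cite[Lemma 5.12]{LV}. Thus $\pi(V_{t+1})\le(1-1/e)\pi(V_t)$. For $T\ge4$, the final set has measure at most $(1-1/e)^T<e^{-T/4}/2$. It therefore contains no set $x+\mathcal B$ with $x\in\Delta_k$.

Suppose that some $x\in\Delta_k$ had $\langle g_t,x-\D_t\rangle>2r$ for all $t$. Then $\langle g_t,x+v-c_t\rangle>0$ for all $v\in\mathcal B$ and all $t$, so $x+\mathcal B$ would survive every cut. This is impossible, and hence $\max_{x\in\Delta_k}\min_t\langle g_t,x-\D_t\rangle\le2r$. By the minimax theorem, the weights in line 8 satisfy $\sum_t\lambda_t\langle g_t,x-\D_t\rangle\le2r$ for all $x\in\Delta_k$, and in particular for $x=\cP_n$.

By \eqref{eq:approx} and convexity, the error is at most $2r+2\sigma\max_t\|\xi_t\|_\Q$. Lemma \ref{lem:noise}(i), applied with $\min\{w,k\}$, gives $r\lesssim w\sqrt{\log k}/T$. By (F1), $\|\cdot\|_\Q$ is $Cw$-Lipschitz for the Euclidean norm. Gaussian concentration then gives $\EE\max_t\|\xi_t\|_\Q\lesssim w\sqrt{\log T}$. The expected error is thus at most
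\[
Cw\left(\frac{\sqrt{\log k}}T+\frac{\sqrt{T\log T}}R\right).
\]
We may assume that $\log k\le R^4$, since otherwise the third bound exceeds one. Take $T=\lceil(R^2\log k/\log R)^{1/3}\rceil$. Then $T\ge4$ and $\log T\lesssim\log R$, and the third bound follows. \qed

\subsection{Proof of Theorem \ref{thm:olower}}

Let $\Q^0=\{\pm q_1,\dots,\pm q_J\}$ be a class of $2J$ distinct queries on a \emph{base universe}, and let $\nu>0$. For each $j$, add $\lceil\nu^2\rceil$ new points to the universe. Extend $q_j$ by the constant $\nu/\sqrt{\lceil\nu^2\rceil}\le1$ on its own new points, and by zero on the other new points. The extended queries and their negatives form a query class, which we call the \emph{$\nu$-extension} of $\Q^0$.

\begin{lema}\label{lem:kl}
Let $\Q$ be a $\nu$-extension, and consider a smoothed-oracle algorithm with budget $R$. The Kullback--Leibler divergence between its outputs on two datasets with empirical distributions $x,x'$ is at most
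\[
80\,R^2\log|\Q|\;\|x-x'\|_\Q^2/\nu^2 .
\]
\end{lema}

\begin{proof}
Consider one call with parameters $(\D,\sigma)$, and put $h=\|x-x'\|_\Q/(\sigma\nu)$. We show that the divergence between the two answers is at most $80h^2\log|\Q|$. The lemma then follows from the chain rule, the constraint $\sum_t\sigma_t^{-2}\le R^2$, and data processing.

By joint convexity of the divergence, we may condition on the noise on the base universe. After division by $\sigma\nu$, the scores of the queries are $\pm(u_j+Z_j)$ under $x$ and $\pm(u_j'+Z_j)$ under $x'$. Here the $Z_j$ are independent standard Gaussians, and $\|u-u'\|_\infty\le h$.

Fix an answer. By symmetry, take it to be the $j$-th query with the plus sign. Let $p,p'$ be its probabilities under $x,x'$. Put $W=\max_{i\ne j}|u_i+Z_i|-u_j$, where an empty maximum is zero, and put $F(t)=\PP(Z_j\ge W+t)$. Replacing $u$ by $u'$ changes $W$ by at most $2h$. Hence
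\[
p=F(0),\qquad F(2h)\le p'\le F(-2h).
\]
Let $\varphi$ be the standard Gaussian density. Since $W$ is independent of $Z_j$,
\[
-F'(t)=\EE\,\varphi(W+t)=\EE\big[Z_j\mathbf 1\{Z_j\ge W+t\}\big]\le F(t)\sqrt{2\log(1/F(t))}.
\]
The last step follows by optimizing Jensen's inequality $e^{\alpha\EE[Z_j\mid A]}\le e^{\alpha^2/2}/\PP(A)$ over $\alpha>0$. Thus $\sqrt{\log(1/F)}$ is $2^{-1/2}$-Lipschitz. With $\bar p=\max\{p,p'\}$, this gives
\[
\Delta:=|\log(p/p')|\le2\sqrt2\,h\sqrt{\log(1/\bar p)}+2h^2 .
\]
We also have $|p-p'|\le\bar p\min\{1,\Delta\}$. Bounding $\Delta$ by twice the larger of the two summands above, we obtain
\[
(p-p')\log(p/p')\le\bar p\min\{\Delta,\Delta^2\}\le\bar p\,\big(32h^2\log(1/\bar p)+4h^2\big).
\]
Sum over all answers. The left side sums to the symmetrized divergence. On the right, $\sum\bar p\le2$, and $\sum\bar p\log(1/\bar p)$ is at most the sum of the two entropies, which is at most $2\log|\Q|$. The total is at most $64h^2\log|\Q|+8h^2\le80h^2\log|\Q|$.
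\end{proof}

\noindent\textbf{The class.} Put
\[
\alpha=\min\{1,Y^{1/3}\},\qquad A=\frac{\alpha R}w=\min\Big\{\frac Rw,\Big(\frac R{\log R}\Big)^{2/3}\Big\}\ge1,\qquad \nu=\frac w{4\sqrt{\log R}},
\]
\[
d=\max\{1,\lfloor\log_2Y\rfloor\},\qquad G=\lceil\log R\rceil,\qquad b=\lceil A/\sqrt d\rceil,\qquad s=Gb,\qquad a=\frac{\alpha}{1000}.
\]
Let $\Q$ be the $\nu$-extension of $a\Q_{G,b,d}$. For large $R$, we have $s\le4A\log R\le R\le n$ and $2^d\le2\max\{1,Y\}\le2R^2$. Lemma \ref{lem:block} gives $|\Q|\le R^4$. The universe has at most $2R^3+R^6/2\le k$ points. On the base universe, each query has squared norm
\[
a^2s2^d\le8\cdot10^{-6}\,\alpha^3\max\{1,Y\}\,\frac{R\log R}w=8\cdot10^{-6}\,\frac{w^2}{\log R}\le\nu^2 .
\]
By (F1), $w(\Q)\le\sqrt{8\log R\cdot2\nu^2}=w$.

\medskip\noindent\textbf{The data.} Divide the $n$ records as evenly as possible among the $s$ blocks, so that block $\beta$ receives $1\le n_\beta\le2n/s$ records. All of them equal $(\beta,U_\beta)$, where the $U_\beta$ are independent and uniform on $\{\pm1\}^d$.

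Take any smoothed-oracle algorithm with budget $R$. Replace its output by a nearest distribution $\D$ on the base universe, in $\|\cdot\|_\Q$. Since $\cP_n$ is supported there, this at most doubles the error.

Changing $U_\beta$ moves $\cP_n$ by at most $4a/s$ in $\|\cdot\|_\Q$. Also $s\ge A\log R/\sqrt d$. Mutual information is at most the largest pairwise divergence, so Lemma \ref{lem:kl} gives
\[
I\big(U_\beta;\D\mid(U_{\beta'})_{\beta'\ne\beta}\big)\le80R^2\cdot4\log R\cdot\frac{16a^2}{s^2\nu^2}=81920\Big(\frac{aR\log R}{sw}\Big)^2\le\frac d8 .
\]

Let $\hat U_\beta$ be $(n/n_\beta)\D^\beta$, clipped to $[-1,1]^d$. Every fixed $u\in[-1,1]^d$ satisfies $\EE e^{\langle u,U_\beta\rangle/2}\le e^{d/8}$. By the Donsker--Varadhan inequality, $\frac12\EE\langle\hat U_\beta,U_\beta\rangle\le d/8+d/8$. It follows that
\[
\EE\|(\D-\cP_n)^\beta\|_1\ge\frac{n_\beta}n\,\EE\|\hat U_\beta-U_\beta\|_1=\frac{n_\beta}n\big(d-\EE\langle\hat U_\beta,U_\beta\rangle\big)\ge\frac{n_\beta d}{2n}.
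\]
Lemma \ref{lem:block} now yields
\[
\cS_R(\Q)\ge\frac a{4\sqrt{3b}}\gtrsim\alpha\min\Big\{1,\frac{d^{1/4}}{\sqrt A}\Big\}.
\]
If $Y\le1$, then $d=1$ and $A=(R/\log R)^{2/3}$, so the right side equals $w/(R^{2/3}\log^{1/3}R)$. If $Y>1$, then $\alpha=1$, $A=R/w$ and $d\gtrsim\log(e+Y)$, which gives the second bound. \qed

\end{document}
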